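# A Volume Hierarchy of Unsaturated RNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Merrill et al. (2020) ranked saturated RNNs by expressive power and hypothesized that what unsaturated RNNs can learn follows a similar ranking. We prove a version of this hypothesis in which learnability is measured by volume in weight space. We call a language *persistent* for a fixed-size network if the fraction of weights that are correct up to length $n$, at the best weight scale, stays bounded away from zero. Arithmetic is exact and inputs are one-hot.

Our main theorem concerns Elman RNNs, GRUs and LSTMs in which every layer sees the input. It covers every language that is regular or needs unbounded memory across a single occurrence of some symbol. This includes Dyck-2 and all languages with a padding symbol that may occur anywhere. Among these, the persistent languages are exactly the regular languages for Elman RNNs and GRUs, and exactly the counter languages for LSTMs. The proof bounds solution volume by space complexity. We also show that QRNNs of any depth have the same limiting volume as their saturated versions on every non-definite language. Dense weighted automata with threshold zero, in contrast, miss even simple regular languages.

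## 1 Introduction

A saturated RNN is obtained by sending the weights of an RNN to infinity (Merrill, 2019). Saturation separates architectures that otherwise look alike. Elman RNNs and GRUs become finite automata, LSTMs become counter machines, and QRNNs become counter machines that cannot inspect their counters (Weiss et al., 2018; Merrill et al., 2020). These distinctions often predict the outcome of training. Merrill et al. (2020) conjectured that a similar hierarchy governs the learnable capacity of unsaturated networks, and left its formalization open.

Expressive power cannot supply that formalization. Sigmoid networks are Turing universal when given extra time (Kilian and Siegelmann, 1996). Even in real time, a two-unit GRU with finite weights can compare two unbounded counts (Section 4.3). That GRU, however, depends on exact equalities between its weights. We therefore ask how much of weight space solves a task.

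Let $V(n,R)$ be the fraction of weight vectors in $[-R,R]^D$ that classify all strings of length at most $n$ correctly. A language is **persistent** if $\sup_R V(n,R)$ does not tend to zero. This definition involves only ordinary networks with finite weights and no rounding. We show that it recovers the saturated hierarchy (Table 1).

| Architecture | $L$ is persistent iff | Assumption on $L$ |
|---|---|---|
| Elman RNN, GRU | $L$ is regular | regular or has a pivot |
| LSTM | $L$ is a counter language | regular or has a pivot |
| QRNN, any depth | a positive volume of saturated QRNNs recognize $L$ | not definite |
| Dense WFA, threshold zero | $L$ is a local parity language | regular or has a pivot |

*Table 1: Persistent languages. A pivot is a symbol across one occurrence of which $L$ needs unbounded memory. The "if" directions need no assumption on $L$. In the first two rows, every layer sees the input.*

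**Volume and space.** Suppose a task requires $s$ bits of memory across a separator. For a fixed-size Elman RNN, we show that its solutions have volume $O(2^{-s})$ at every scale. For GRUs and LSTMs the bound is $2^{-s+O(1+R)}$. There is also an average-case version. It follows that, for almost all step sizes, gradient descent from a random start almost surely never produces an exact recognizer of a language with a pivot.

**Volume and saturation.** For a language with a pivot, the best volume over all scales converges to exactly the volume of the saturated solutions. An LSTM keeps constant volume on any counter language with weights of size $O(\log n)$, and this order is necessary in general.

**Rational recurrences.** The separations between saturated QRNNs and LSTMs carry over to persistence. Unrestricted weighted finite automata (WFAs) have the largest space complexity in the original hierarchy. Yet even "the string contains an $a$" has volume zero for them.

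**Scope.** Volume is a proxy for learnability, and we prove no convergence theorem for gradient descent. Some familiar languages, including $a^nb^n$ over $\{a,b\}$, have no pivot. Our negative results for Elman RNNs, GRUs and LSTMs cover them only after a padding symbol is added.

**Earlier work.** The closest results are those of Casey (1996) and Maass and Orponen (1998), who show that bounded networks tolerating state noise at every step recognize only regular languages. We use their packing idea, which goes back to Rabin (1963). Our networks are noiseless: the weights are drawn once and reused at every step. We also let the weight scale grow with $n$, and this is what separates the LSTM from the GRU. El-Naggar et al. (2023) derive equality constraints for counting in a single linear cell. Volume as an account of learning appears in Hochreiter and Schmidhuber (1997), Valle-Pérez et al. (2019) and Chiang et al. (2023). Communication bounds for recurrent models usually assume finite-precision states (e.g., Zubić et al., 2026), which ours do not.

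**Roadmap.** Section 2 gives the definitions. Section 3 bounds volume by space, and Section 4 derives the classification of Elman RNNs, GRUs and LSTMs. Section 5 treats QRNNs and WFAs.

## 2 Building Blocks

### 2.1 RNNs

A *model* is an architecture with all its sizes fixed. It has $d$ recurrent units in total and a vector $\theta\in\mathbb R^D$ of freely adjustable weights. Inputs from a finite alphabet $\Sigma$ are one-hot, and RNN states start at zero.

In an Elman RNN, GRU or LSTM, each gate has a pre-activation
$$y=w_{x_t}+b+\mathbf u\cdot\mathbf h .$$
Here $w_{x_t}$ is that gate's input weight for the current symbol. The vector $\mathbf h$ lists the previous outputs of the gate's own layer and the current outputs of the layer below, if any. Thus every layer sees the input, as in Graves (2013). We write $\mathbf w_\sigma$ for the vector of all input weights of the symbol $\sigma$.

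With $\operatorname{sig}$ the logistic function, a unit is updated as follows.

- **Elman RNN:** $h_t=\tanh y$.
- **GRU:** $h_t=zh_{t-1}+(1-z)\tanh y^g$, where $z=\operatorname{sig}y^z$. The previous outputs read by $y^g$ are first multiplied by reset gates $\operatorname{sig}y^r$.
- **LSTM:** $c_t=fc_{t-1}+i\tanh y^g$ and $h_t=o\tanh c_t$, where $f,i,o$ are the sigmoids of $y^f,y^i,y^o$.

A **QRNN** (Bradbury et al., 2017) has the LSTM's update for $c_t$ and outputs $h_t=oc_t$. Its pre-activations are affine functions of a fixed window of the layer's inputs, with zeros before the start of the string. Only its first layer sees the symbols.

The *decoder* is a feedforward network with biases and $\mathbb 1_{>0}$ activations, applied to the final outputs. It is *linear* if it has a single unit. Its weights are part of $\theta$.

### 2.2 WFAs and Counter Machines

A WFA model has an initial vector $\mathbf s_\epsilon\in\mathbb R^d$, a matrix $A_\sigma$ for each symbol, and a final vector $\boldsymbol\rho$. It sets $\mathbf s_{x\sigma}=A_\sigma\mathbf s_x$ and accepts $x$ iff $\boldsymbol\rho\cdot\mathbf s_x>0$. Every entry is a weight, and $\mathbf w_\sigma$ denotes $A_\sigma$.

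A real-time *counter machine* (CM) has a finite control and finitely many integer counters, initially zero (Fischer et al., 1968; Merrill, 2020). At each step it sees the input symbol, its control state, and which counters are zero. It then changes state and applies one of $\times0,-1,+0,+1$ to each counter. Acceptance depends on the final state and zero pattern. The accepted languages are the *counter languages*.

### 2.3 Solution Volume

**Definition 1 (Persistence).** Fix a model and a language $L$. Let $V(n,R)$ be the probability that a uniform $\theta\in[-R,R]^D$ agrees with $L$ on $\Sigma^{\le n}$, and put
$$V^*=\lim_{n\to\infty}\ \sup_{R>0}V(n,R).$$
The language is *persistent* for the model if $V^*>0$. It is persistent for an architecture if it is persistent for some model of that architecture.

The limit exists because $V$ is nonincreasing in $n$. Random search at scale $R$ needs $1/V(n,R)$ draws on average. Persistence thus says that, at a suitable scale, the cost of this search does not grow with the length.

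The choice of a cube is immaterial. A Gaussian has most of its mass in a large cube, and on each cube its density is bounded above and below. Rescaled Gaussians therefore give the same persistent languages.

### 2.4 Saturated Networks

The *saturated* network replaces $\operatorname{sig}y$ by $\mathbb 1_{>0}(y)$ and $\tanh y$ by $\operatorname{sign}y$ at every pre-activation $y$. The LSTM's $\tanh c_t$ is unchanged. Every value read by a gate or decoder unit then lies in the countable set $T=\mathbb Z\cup\tanh(\mathbb Z)$.

Call $\theta$ *generic* if no gate or decoder unit has pre-activation zero when the values it reads lie in $T$. This excludes countably many hyperplanes, so almost every $\theta$ is generic.

Let $S_n$ be the probability that the saturated network with uniform $\theta\in[-1,1]^D$ agrees with $L$ on $\Sigma^{\le n}$. The *saturated volume* $S=\lim_n S_n$ is the probability that it recognizes $L$.

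### 2.5 Space Across a Symbol

**Definition 2 (Pivot).** For $e\in\Sigma$, consider the matrix with entries $\mathbb 1[uev\in L]$, indexed by $e$-free strings $u,v$ of length less than $n/2$. Let $N_e(n)$ be its number of distinct rows. The symbol $e$ is a *pivot* of $L$ if $N_e(n)\to\infty$.

A recognizer must carry $\log_2N_e(n)$ bits across $e$, so a language with a pivot is not regular. The separator is a pivot of $a^n\#b^n$, $w\#w$ and $w\#w^R$. In Dyck-2 the opening square bracket is a pivot, because $(^i\,[\,]\,)^j$ is balanced iff $i=j$.

A symbol is *neutral* if inserting or deleting it never changes membership.

**Lemma 1.** *A language with a neutral symbol $e$ is regular or has $e$ as a pivot.*

*Proof.* If $N_e$ is bounded, the $e$-free part of $L$ is regular by the Myhill–Nerode theorem. The language $L$ is the preimage of that part under erasing $e$, so it is regular too. ∎

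## 3 Volume and Space

On a string $uev$ with a single $e$, the weights $\mathbf w_e$ are used exactly once. They influence neither the encoding of $u$ nor the way $v$ is processed. We first show that they spread the state over a substantial part of the state space. Put
$$K=\begin{cases}(d+2)^d&\text{for an Elman RNN,}\\ \big(4(d+2)^4\exp(4(d+2)R)\big)^d&\text{for a GRU or LSTM,}\\ 2d^d&\text{for a WFA.}\end{cases}$$
We identify WFA states that differ by a positive factor, since they accept the same suffixes.

**Lemma 2 (Spreading).** *In an Elman, GRU, LSTM or WFA model, fix all weights except $\mathbf w_e$ in $[-R,R]$. Draw the entries of $\mathbf w_e$ independently and uniformly from $[-R,R]$. There is a probability measure $\nu$ on states such that, for every $e$-free $u$, the law of the state after $ue$ is at most $K\nu$.*

*Proof.* The state after $u$ does not depend on $\mathbf w_e$.

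Consider first the three RNNs, and put $B=(d+2)R$. Outputs lie in $[-1,1]$, so all pre-activations lie in $[-B,B]$. List the $m\le4d$ pre-activations of the step reading $e$ in the order of evaluation. Each equals its own entry of $\mathbf w_e$ plus a function of earlier ones. The map from $\mathbf w_e$ to this list $\mathbf y$ is therefore a volume-preserving bijection of $\mathbb R^m$.

It follows that the law of $\mathbf y$ is at most $(d+2)^m$ times the uniform law on $[-B,B]^m$. At the cost of this factor, we may assume that $\mathbf y$ is uniform. An Elman state is a function of $\mathbf y$ alone and has $m=d$, which settles that case.

For a gated unit, call $h$ (GRU) or $c$ (LSTM) its *memory*. On $[-B,B]$ we have
$$\min(\operatorname{sig}y,\,1-\operatorname{sig}y)\ge\tfrac12\exp(-B),\qquad \tanh'y\ge\exp(-2B),\qquad|\tanh y|\le B .$$
By induction on time, the memory stays in $I=[-2B\exp B,\ 2B\exp B]$.

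Condition on all pre-activations other than the $y^g$. The new memories are then independent. Each is an increasing function of its own $y^g$ with derivative at least $\frac12\exp(-3B)$. Its density is thus at most $\exp(3B)/B$, which is $4\exp(4B)$ times the uniform density on $I$.

The new state is determined by the memories and, for an LSTM, the $y^o$. We take $\nu$ to be its law when the memories are uniform on $I^d$ and the $y^o$ are independently uniform on $[-B,B]^d$.

For a WFA with $\mathbf s_u\ne0$, normalize $\|\mathbf s_u\|_\infty=1$. The coordinates of $A_e\mathbf s_u/R$ are independent, lie in $[-d,d]$, and have density at most $1/2$. If $\mathbf s_u=0$, the next state is $0$. We take $\nu$ to be the even mixture of the uniform law on $[-d,d]^d$ and the point mass at $0$. ∎

For the average case, let $\mathcal D$ be a distribution on pairs $(u,v)$ of $e$-free strings. In a one-way protocol, a sender holding $u$ sends one message to a receiver holding $v$, who decides whether $uev\in L$. Let $N(\mathcal D,\varepsilon)$ be the least number of distinct messages in a deterministic protocol with error at most $\varepsilon$ under $\mathcal D$.

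**Theorem 1 (Volume bound).** *In the setting of Lemma 2, let $L$ be any language.*

1. *The network agrees with $L$ on $\Sigma^{\le n}$ with probability at most $K/N_e(n)$. In particular,*
$$V(n,R)\le K/N_e(n).$$
2. *For $0<\varepsilon<1/2$, the probability $\alpha$ that the network has error at most $\varepsilon$ under $\mathcal D$ satisfies*
$$\alpha\,\big(N(\mathcal D,2\varepsilon)-1\big)\le K\ln(1/\varepsilon).$$

*Proof.* (1) For each row $r$ of the matrix in Definition 2, let $X_r$ be the set of states from which the network's answers on the suffixes $v$ form the row $r$. These sets are disjoint. They do not depend on $\mathbf w_e$, because the suffixes are $e$-free.

Choose a prefix $u$ with row $r$. A correct network is in $X_r$ after $ue$, so by Lemma 2 the probability of correctness is at most $K\nu(X_r)$. Some row has $\nu(X_r)\le1/N_e(n)$. Averaging over the other weights gives the bound on $V$.

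(2) We use rejection sampling, as in Harsha et al. (2010). Suppose $\alpha>0$. Let $P_u$ be the law of the state after $ue$, conditioned on the network having error at most $\varepsilon$. Then $P_u\le(K/\alpha)\nu$.

The two parties share $M=\lceil(K/\alpha)\ln(1/\varepsilon)\rceil$ independent samples from $\nu$. The sender accepts a sample $s$ with probability $(\alpha/K)\frac{dP_u}{d\nu}(s)$. She sends the first accepted index, or $1$ if there is none. The receiver runs the network on $v$ from the indicated state.

No sample is accepted with probability $(1-\alpha/K)^M\le\varepsilon$. Otherwise the chosen state has law $P_u$. The expected error is therefore at most $2\varepsilon$. Fixing the random choices gives $N(\mathcal D,2\varepsilon)\le M$. ∎

The theorem places no restriction on the size of the model. For GRUs and LSTMs it reads
$$\log_2\frac1{V(n,R)}\ \ge\ \log_2N_e(n)-O\big(d\log(d+2)+d^2R\big),$$
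and for Elman RNNs the term $d^2R$ is absent.

**Corollary 1.** *Fix an Elman, GRU, LSTM or WFA model.*

1. *The weights recognizing a given language with a pivot form a null set.*
2. *For almost every $\theta$, if the recognized language has a neutral symbol, then it is regular.*

*Proof.* For (1), let $n\to\infty$ in Theorem 1 for each integer $R$.

For (2), fix $e$ and all weights except $\mathbf w_e$. These determine the answers on $e$-free strings, so only one language with $e$ neutral can be recognized. If it is not regular, then Lemma 1 and Theorem 1 show that the $\mathbf w_e$ recognizing it form a null set. The set of $\theta$ whose language is nonregular and has $e$ neutral is Borel, so Fubini's theorem applies. ∎

Part (2) is an analogue, for almost every network, of the Crane Beach property in logic (Barrington et al., 2005). Part (1) also constrains training, by a null-set argument of the kind used by Lee et al. (2016).

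**Corollary 2 (Gradient descent).** *Train such a model, with a linear decoder, by gradient steps on the logistic loss of finite batches of labeled strings. Suppose the initialization has a density, and the step sizes are fixed in advance outside a certain countable set. If $L$ has a pivot, then almost surely no iterate recognizes $L$, however the batches are chosen.*

*Proof.* Each batch loss $\ell$ is analytic, and there are countably many batches. Exclude the roots $\eta$ of the nonzero polynomials $\det(I-\eta\nabla^2\ell(0))$.

Every update $\theta\mapsto\theta-\eta\nabla\ell(\theta)$ now has an analytic Jacobian determinant that is not identically zero. It is a local diffeomorphism outside a null set, so preimages of null sets are null. Apply this to the set in Corollary 1(1), for each of the countably many finite sequences of batches. ∎

## 4 Volume and Saturation

### 4.1 Large Weights

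For gated networks, Theorem 1 weakens as $R$ grows. We now show that all the volume surviving at large scales comes from saturated solutions.

**Lemma 3.** *Fix an Elman, GRU, LSTM or QRNN model and a language. Then $V^*\ge S$. Equality holds if $\sup_{R\le R_0}V(n,R)\to0$ as $n\to\infty$ for every $R_0$.*

*Proof.* Fix a generic $\theta$ and a string, and run the unsaturated network with weights $R\theta$. We use induction over the computation as $R\to\infty$. Each pre-activation divided by $R$ converges to its saturated counterpart, which is nonzero. So each gate converges to its saturated value, and each decoder unit eventually equals its saturated value. Bounded convergence gives
$$\lim_{R\to\infty}V(k,R)=S_k\qquad\text{for every }k .$$
Hence $V^*\ge S$.

Given $k$ and $\varepsilon>0$, choose $R_0$ such that $V(k,R)\le S_k+\varepsilon$ for all $R\ge R_0$. The same bound holds for $V(n,R)$ when $n\ge k$. Under the hypothesis, the scales below $R_0$ give at most $\varepsilon$ once $n$ is large. Thus $V^*\le S_k+\varepsilon$ for all $k$ and $\varepsilon$. ∎

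**Theorem 2 (Saturation).** *For every Elman, GRU or LSTM model and every language with a pivot, $V^*=S$.*

*Proof.* The constant $K$ is bounded for $R\le R_0$, and $N_e(n)\to\infty$. Apply Theorem 1 and Lemma 3. ∎

### 4.2 The Hierarchy

It remains to identify the languages of positive saturated volume. The next two lemmas adapt the simulations of Weiss et al. (2018) and Merrill (2019). We need them for generic real weights and for open sets of weights, respectively.

**Lemma 4.** *For generic weights, a saturated Elman RNN or GRU recognizes a regular language, and a saturated LSTM recognizes a counter language.*

*Proof.* The first two have their states in $\{0,\pm1\}^d$.

In the LSTM, the cells are integers and the outputs lie in the compact set $\{\pm1\}\cup\tanh(\mathbb Z)\subset T$. By genericity, all pre-activations have absolute value at least some $\gamma>0$. So for a large enough integer $M\ge1$, clipping each cell to $[-M,M]$ before computing its output changes no gate and no decision.

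A CM keeps the clipped cells and the output gates in its finite control, and keeps $\max(|c|-M,0)$ in one counter per cell. Each update sends $c$ to $c$, $c\pm1$, $0$ or $\pm1$. The old clipped value and a zero test determine both the new clipped value and the counter operation. The control evaluates the layers in order within one step. ∎

**Lemma 5.** *Every regular language has $S>0$ for some one-layer Elman model and some one-layer GRU model. For every counter language, there are a one-layer LSTM model and constants $\alpha,C>0$ such that*
$$V(n,R)\ge\alpha\qquad\text{for all }n\ge2\text{ and }R\ge C\log n .$$
*All these models have linear decoders.*

The constructions are in Appendix A.

**Theorem 3 (Hierarchy).** *Let $L$ be regular or have a pivot; for instance, let $L$ be any language with a neutral symbol. For the models of Section 2.1:*

1. *$L$ is persistent for the Elman RNN iff it is persistent for the GRU iff it is regular.*
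2. *$L$ is persistent for the LSTM iff it is a counter language.*

*Proof.* Sufficiency follows from Lemmas 3 and 5. For necessity, a regular $L$ satisfies both conclusions. If $L$ has a pivot and is persistent, Theorem 2 gives $S>0$. Some generic saturated network then recognizes $L$, and Lemma 4 applies. ∎

In particular, extra layers and deeper decoders add no persistent languages of this kind. Theorem 1 also determines how far an LSTM must saturate.

**Corollary 3 (Weight scale).** *If a fixed LSTM model has $V(n,R_n)\ge\alpha>0$ for all $n$, then for every symbol $e$,*
$$R_n\ge\frac{\ln N_e(n)}{4d(d+2)}-O(1).$$
*So for a counter language with $N_e(n)=n^{\Omega(1)}$, the weight scale needed for constant volume is $\Theta(\log n)$.*

*Proof.* Theorem 1 gives $K\ge\alpha N_e(n)$. Take logarithms, and use Lemma 5 for the upper bound. ∎

### 4.3 Case Study: Comparing Counts

Let $L_>=\{x\in\{a,b,e\}^*:\#_a(x)>\#_b(x)\}$. The prefixes $a^i$ and suffixes $b^j$ show that $N_e(n)\ge n/2$.

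**GRUs.** A finite-weight GRU recognizes $L_>$ exactly by using decaying signals, in the spirit of Korsky and Berwick (2019). Give two units the constant candidate $g=\tanh1$. In the first, set $z=1/4$ on $a$ and $z=1/2$ otherwise. In the second, do the same with $b$. After $t$ symbols, the first output minus the second is
$$g\,2^{-t}\big(2^{-\#_b}-2^{-\#_a}\big),$$
which is positive exactly on $L_>$. Nevertheless, $V^*=0$ for every GRU model.

**Elman RNNs.** Theorem 1 gives $\sup_RV(n,R)=O(1/n)$, and a polynomial rate is attained. Put $\eta=1/(5n^2)$. Take one unit with recurrent weight $1$, bias $0$, input weights $\eta,-\eta,0$, and the decoder $\mathbb 1[h-\eta/2>0]$. Allow every weight to vary by $\eta^3$.

By induction, the pre-activation has size at most $2n\eta$, and each step adds at most $6n^3\eta^3$ to $|h-\eta(\#_a-\#_b)|$. After $n$ steps this error is below $\eta/4$, so every decision is correct. For this model, therefore, $\sup_RV(n,R)=n^{-\Theta(1)}$.

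**LSTMs.** The language $L_>$ is persistent, at weight scale $\Theta(\log n)$. Dyck-2 is not persistent. It has a pivot, and its $2^n$ inequivalent prefixes of length $n$ exceed the polynomially many configurations of a CM. For Dyck-3 and $w\#w^R$ with binary $w$, we have $N_e(n)=2^{\Omega(n)}$. Their volume is thus $2^{-\Omega(n)}$ whenever $R=o(n)$.

## 5 Rational Recurrences

### 5.1 QRNNs

A language is *definite* if, for some $k$, membership of strings of length at least $k$ depends only on their last $k$ symbols. The saturation theorem for QRNNs needs no pivot.

**Theorem 4.** *For every QRNN model, of any depth, and every language that is not definite, $V^*=S$.*

*Proof.* Fix $R_0$, and consider weights bounded by $R_0$. We claim that the outputs on two strings with a common suffix of length $k$ differ by at most $\varepsilon_k$ in each coordinate, where $\varepsilon_k\to0$ uniformly in the weights.

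We argue by induction over layers. Suppose a layer's inputs are bounded and have this property, as the one-hot symbols do. Its forget gates are then at most some $\beta<1$, and its cells are bounded by $1/(1-\beta)$. Let $w$ be the window length. Unrolling $j$ steps expresses the output as a uniformly Lipschitz function of the last $j+w$ inputs, up to an error of $\beta^j/(1-\beta)$. Letting $k\to\infty$ and then $j\to\infty$ proves the claim.

Since $L$ is not definite, for each $k$ there are $x\in L$ and $x'\notin L$ with a common suffix of length $k$. A correct network must distinguish them at one of the $m$ units in the first decoder layer. Given the other weights, that unit's bias must lie in an interval of length at most $Rd\varepsilon_k$. Hence
$$V(n,R)\le md\varepsilon_k/2\qquad\text{for }R\le R_0\text{ and }n\ge\max(|x|,|x'|).$$
Lemma 3 completes the proof. ∎

Merrill et al. (2020, Appendix C) prove two limits on one-layer saturated QRNNs. They cannot recognize $a^nb^n$ with a linear decoder, and they cannot recognize $a^nb^n\Sigma^*$, where $n\ge1$, with any decoder. Those proofs use only that the gates are discrete functions of the window, so they hold for generic real weights.

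**Corollary 4.**

1. *The language $a^nb^n$ is not persistent for one-layer QRNNs with linear decoders, and $a^nb^n\Sigma^*$ is not persistent for any one-layer QRNN. Both are persistent for the LSTM.*
2. *The persistent languages of the QRNN and the GRU are incomparable.*

*Proof.* The languages in (1) are counter languages and are not definite. Apply Theorem 4 and Lemma 5.

For (2), one saturated QRNN cell can hold $c=\#_a-\#_b$, and the decoder can test $c>1/2$. Small changes of the weights alter no gate and no decision, so $L_>$ is persistent for the QRNN. By Theorem 3, it is not persistent for the GRU.

Conversely, run a generic saturated QRNN on $a^t$. By induction over layers, its gates are eventually constant and its outputs are eventually affine in $t$. Its decision is then eventually constant. So the regular, non-definite language of strings with evenly many $a$'s has $V^*=S=0$. ∎

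### 5.2 WFAs

Let $\chi(x)=1$ for $x\in L$ and $\chi(x)=-1$ otherwise. Call $L$ a *local parity language* if, for some $k\ge1$ and all $|x|\ge k$, the product $\chi(x\sigma)\chi(x)$ depends only on $\sigma$ and the last $k$ symbols of $x$. In other words, a fixed window decides whether each new symbol flips membership. These languages are regular.

**Theorem 5.** *Let $L$ be regular or have a pivot. Then $L$ is persistent for the WFA of Section 2.2 iff it is a local parity language.*

The proof is in Appendix B. The language $\Sigma^*a\Sigma^*$ over $\{a,b\}$ is not a local parity language, since appending $a$ flips the membership of $b^k$ but not that of $ab^k$. A WFA can encode its entire input, yet its solutions to this one-bit task form a null set.

Theorem 5 concerns unconstrained matrices. The QRNN shows that a gated parameterization can give a linear recurrence positive volume on tasks where the dense one has none.

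## 6 Conclusion

We measured the capacity of unsaturated RNNs by the volume of their solutions. For languages with a pivot, this volume vanishes at every bounded weight scale, at a rate controlled by space complexity. What remains at large scales is exactly the saturated volume. Within this class, and for all regular languages, the finite-state character of Elman RNNs and GRUs and the counting ability of LSTMs thus emerge without any assumption about numerical precision.

Two extensions are open. We do not know whether Theorem 3 holds for nonregular languages without a pivot, or for stacks whose upper layers do not see the input. In both cases, we lack a group of weights that perturbs the whole state at a single step.

## References

- D. A. M. Barrington, N. Immerman, C. Lautemann, N. Schweikardt and D. Thérien. 2005. First-order expressibility of languages with neutral letters or: The Crane Beach conjecture. *JCSS* 70(2).
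- J. Bradbury, S. Merity, C. Xiong and R. Socher. 2017. Quasi-recurrent neural networks. *ICLR*.
- M. Casey. 1996. The dynamics of discrete-time computation, with application to recurrent neural networks and finite state machine extraction. *Neural Computation* 8(6).
- P. Chiang, R. Ni, D. Y. Miller, A. Bansal, J. Geiping, M. Goldblum and T. Goldstein. 2023. Loss landscapes are all you need. *ICLR*.
- N. El-Naggar, P. Madhyastha and T. Weyde. 2023. Theoretical conditions and empirical failure of bracket counting on long sequences with linear recurrent networks. arXiv:2304.03639.
- P. C. Fischer, A. R. Meyer and A. L. Rosenberg. 1968. Counter machines and counter languages. *Mathematical Systems Theory* 2.
- A. Graves. 2013. Generating sequences with recurrent neural networks. arXiv:1308.0850.
- P. Harsha, R. Jain, D. McAllester and J. Radhakrishnan. 2010. The communication complexity of correlation. *IEEE Transactions on Information Theory* 56(1).
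- S. Hochreiter and J. Schmidhuber. 1997. Flat minima. *Neural Computation* 9(1).
- J. Kilian and H. T. Siegelmann. 1996. The dynamic universality of sigmoidal neural networks. *Information and Computation* 128.
- S. A. Korsky and R. C. Berwick. 2019. On the computational power of RNNs. arXiv:1906.06349.
- J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht. 2016. Gradient descent only converges to minimizers. *COLT*.
- W. Maass and P. Orponen. 1998. On the effect of analog noise in discrete-time analog computations. *Neural Computation* 10(5).
- W. Merrill. 2019. Sequential neural networks as automata. arXiv:1906.01615.
- W. Merrill. 2020. On the linguistic capacity of real-time counter automata. arXiv:2004.06866.
- W. Merrill, G. Weiss, Y. Goldberg, R. Schwartz, N. A. Smith and E. Yahav. 2020. A formal hierarchy of RNN architectures. *ACL*. arXiv:2004.08500.
- M. Minsky. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.
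- M. O. Rabin. 1963. Probabilistic automata. *Information and Control* 6(3).
- G. Valle-Pérez, C. Q. Camargo and A. A. Louis. 2019. Deep learning generalizes because the parameter-function map is biased towards simple functions. *ICLR*.
- G. Weiss, Y. Goldberg and E. Yahav. 2018. On the practical computational power of finite precision RNNs for language recognition. *ACL*.
- N. Zubić, Q. Li, Y. Wang and D. Scaramuzza. 2026. On the expressive power and limitations of multi-layer SSMs. arXiv:2604.14501.

## A Saturated Constructions

We prove Lemma 5.

**Regular languages.** We use the encoding of Minsky (1967). Let a DFA be in state $q_t$ after $t$ symbols. The saturated Elman RNN has a unit for each pair $(q,\sigma)$. At time $t\ge1$, this unit equals $1$ if $(q_{t-1},x_t)=(q,\sigma)$ and $-1$ otherwise. One more unit $s$ equals $1$ at all times $t\ge1$.

The bits $(h+s)/2$ are all zero at time $0$ and one-hot afterwards. Every function of $q_t$ is therefore affine in the outputs at time $t$. We may thus use the pre-activations
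$$\mathbb 1[q_{t-1}=q]+\mathbb 1[x_t=\sigma]-\tfrac32,$$
and the decoder pre-activation $\mathbb 1[q_t\text{ accepts}]-\frac12$. A GRU does the same with its update gates biased to $0$ and its reset gates biased to $1$.

Only finitely many pre-activation values occur, and none is zero. After rescaling, the network has a neighborhood in $[-1,1]^D$ with the same saturated behavior. Hence $S>0$.

**Counter languages.** Let a CM have state $q_t$ and counter vector $C_t$ after step $t$, and let $\mathrm{op}_t$ be the vector of operations it applies at that step. For $t\le0$, put $C_t=0$ and $\mathrm{op}_t=+0$. Define
$$p_t=\big(q_t,\ \mathrm{op}_{t-1},\ \mathrm{op}_t,\ \text{zero pattern of }C_t\big),$$
and let $\kappa_t$ be $C_t$ clipped coordinatewise to $[-4,4]$.

The pair $(p_{t-1},x_t)$ determines $q_t$ and the last three operations. These operations and $\kappa_{t-3}$ determine the zero pattern of $C_t$. Indeed, a counter of absolute value at least $4$ cannot reach zero in three steps without a reset, and after a reset its value is known. So there is a function $\Delta$ on a finite set with
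$$p_t=\Delta(p_{t-1},x_t,\kappa_{t-3}).$$

The saturated LSTM has all output gates equal to $1$. At time $t$, it maintains three kinds of cells.

- *Counter cells* hold $C_{t-1}$.
- *Flag cells* hold the bits $\mathbb 1[C_{t-2}\ge j]$ and $\mathbb 1[C_{t-2}\le-j]$, for each counter and $1\le j\le4$. They encode $\kappa_{t-2}$.
- *Control cells* hold the one-hot encoding of $(p_{t-1},x_t,\kappa_{t-3})$ for $t\ge1$, and are all zero for $t=0$.

The zero initial state satisfies this description. A flag or control cell has forget gate $0$ and candidate $1$, so it stores the value of its input gate. Its output is that bit times $\tanh1$. As before, every function of $p_t$ is affine in the outputs at time $t$.

At step $t$, the gates are set as follows.

- A counter cell applies $\mathrm{op}_{t-1}$. Its forget gate, input gate and candidate are functions of $p_{t-1}$, so their pre-activations can be made $\pm\frac12$.
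- A flag cell compares a counter cell's previous output with $\pm\frac12(\tanh(j-1)+\tanh j)$.
- A control cell tests a conjunction of conditions on $p_{t-1}$, on $x_t$, and on the previous flags. Each condition has an affine indicator. The pre-activation is their sum, minus their number, plus $\frac12$.

Acceptance is a function of $p_t$, so a linear decoder suffices. On all strings, all pre-activations are bounded away from zero. Rescale the weights to $\theta^*\in[-\frac12,\frac12]^D$, and let $\gamma\in(0,1]$ be a lower bound on the absolute values of the resulting pre-activations.

**Finite weights.** Let $\|\theta-\theta^*\|_\infty\le\gamma/(4(d+2))$. We compare the unsaturated network $R\theta$ with the saturated network $\theta^*$ on a string of length at most $n$.

Suppose their outputs have so far differed by at most $\gamma/(4d)$. Each new pre-activation then has the correct sign and size at least $\gamma R/2$. So each gate is within $\eta=2\exp(-\gamma R/2)$ of its saturated value.

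Saturated cells have size at most $n$, and forget gates are at most $1$. Each step therefore increases the error in a cell by at most $(n+2)\eta$. The error in an output stays below
$$n(n+2)\eta+\eta=(n+1)^2\eta .$$
For a suitable $C$ and all $R\ge C\log n$, this is at most $\gamma/(4d)$, which closes the induction. The decoder also has the correct sign. Hence $V(n,R)\ge\big(\gamma/(4(d+2))\big)^D$. ∎

## B WFAs

We prove Theorem 5. Scaling the weights does not change the language of a WFA. So $L$ is persistent iff, for some $d$, its recognizers have positive measure. A language with a pivot is not persistent by Corollary 1, and it is not a local parity language because it is not regular. We may therefore assume that $L$ is regular.

Write $A_x$ for the matrix by which the string $x$ acts, and put $F(x)=\boldsymbol\rho\cdot\mathbf s_x$.

**Necessity.** Almost every WFA has the following properties for all strings $u,v$ and all nonempty $z$.

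1. $F(u)\ne0$.
2. The products $\mu_i\mu_j$, for $i\le j$, of the eigenvalues of $A_z$ are distinct.
3. The vectors $A_z^j\mathbf s_u$ for $0\le j<d$ form a basis, as do the row vectors $\boldsymbol\rho^\top A_vA_z^j$.

Each property says that some polynomial in the weights is nonzero. For (2), this is because the relevant discriminant is symmetric in the eigenvalues. None of these countably many polynomials vanishes identically: take all-ones initial and final vectors, and let every $A_\sigma$ be the same diagonal matrix of distinct primes. If $L$ is persistent, we can therefore fix a recognizer satisfying (1)–(3). By (1), $\chi=\operatorname{sign}F$.

Let the nonempty string $z$ act idempotently on a DFA for $L$. Then $F(uz^jv)$ has the same sign for all $j\ge1$. By (2), the eigenvalues of $A_z$ are distinct, and those of largest modulus are either one real number or one conjugate pair. By (3), every eigenvalue contributes to $F(uz^jv)$ with a nonzero coefficient.

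A nonreal dominant pair would give
$$F(uz^jv)=r|\mu|^j\big(\cos(j\varphi+\psi)+o(1)\big),\qquad r>0,\quad0<\varphi<\pi .$$
The cosine has average $0$ and mean square $1/2$ over $j$. Its limit superior is thus positive and its limit inferior negative, which contradicts the constant sign.

So the dominant eigenvalue is real and simple, and its spectral projection has rank one. Letting $j\to\infty$ through even values gives functions $\alpha_z,\beta_z:\Sigma^*\to\{\pm1\}$ with
$$\chi(uzv)=\alpha_z(u)\,\beta_z(v)\qquad\text{for all }u,v .$$

Let $k$ exceed the size of the DFA's transition monoid, and let $x$ be any string of length $k$. Two of its prefixes, $p$ and $pz_0$ with $z_0$ nonempty, act identically. Write $x=ps$, and let $z$ be a positive power of $z_0$ that acts idempotently. Then $p$ and $pz$ act identically, so
$$\chi(uxv)=\chi(upzsv)=\alpha_z(up)\,\beta_z(sv).$$
It follows that $\chi(ux\sigma)\chi(ux)=\beta_z(s\sigma)\beta_z(s)$, which does not depend on $u$. Thus $L$ is a local parity language.

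**Sufficiency.** Let $L$ be a local parity language with window $k$. Let $q(x)$ be the last $k$ symbols of $x$, or all of $x$ if it is shorter. Index the basis vectors by $\Sigma^{\le k}$ and set
$$\mathbf s_\epsilon=\chi(\epsilon)\mathbf e_\epsilon,\qquad A_\sigma\mathbf e_{q(x)}=\chi(x\sigma)\chi(x)\,\mathbf e_{q(x\sigma)},\qquad\boldsymbol\rho=\mathbf 1 .$$
This is well defined, and $\mathbf s_x=\chi(x)\mathbf e_{q(x)}$. Every $A_x$ has $\ell_1$ operator norm $1$. If $|x|=k$, then $A_x$ sends every basis vector to $\pm\mathbf e_x$.

Consider any perturbation small enough that:

- the initial vector moves by at most $0.1$ in $\ell_1$;
- $\boldsymbol\rho$ moves by at most $0.1$ in $\ell_\infty$;
- each product of at most $k$ matrices moves by at most $0.05$ in operator norm.

We claim that after each block of $k$ symbols, a positive multiple of the perturbed state is within $0.1$ of the exact state in $\ell_1$. This holds initially. The exact matrix of the next block sends such a vector to $\tau$ times the next exact state, where $\tau\in[0.9,1.1]$. The perturbation adds an error of at most $0.055$. Dividing by $\tau$ proves the claim.

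After the remaining fewer than $k$ symbols, the error is at most $0.155$. The rescaled score then differs from $\chi(x)$ by at most $0.155+0.1\cdot1.155<1$. An open set of WFAs therefore recognizes $L$. ∎
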